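# STABLE AND TOTAL FENCHEL DUALITY VIA ITERATED DIRECTIONAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ and $g$ be proper convex functions on locally convex spaces $X$ and $Y$, and let $A:X\to Y$ be linear. Strong Fenchel duality for all linear perturbations of $\inf_x\{f(x)+g(Ax)\}$ is known to be equivalent to an identity between epigraphs of conjugates. We give a criterion that involves no conjugates, multipliers, or perturbations. If $\dim X=n<\infty$ and $Y$ is arbitrary, stable strong duality holds exactly when the iterated directional derivatives of the homogenized functions obey the sum rule up to order $n+1$. No semicontinuity is needed, and the order is optimal. In this form the criterion fails in every infinite-dimensional $X$; in general spaces it applies instead to the value functions of finite families of perturbations. For continuous $A$, similar criteria describe total duality when subdifferentials are finite-dimensional, and converse duality when $\dim Y<\infty$, the functions are lower semicontinuous, and the dual is feasible. For $X=\mathbb R^n$ and a semialgebraic objective, the rule up to order $k$ confines the bad perturbations to dimension $n-k$. For $X=\mathbb R^n$ and a lower semicontinuous objective, strong duality holds for almost every perturbation if and only if the first-order rule holds outside a set of Monge–Ampère measure zero.

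**Key words.** stable Fenchel duality, total duality, directional derivative, lexicographic face, nice cone

**AMS subject classifications.** Primary, 49N15, 90C25; Secondary, 52A20, 90C46

## 1. Introduction

Throughout, $X$ and $Y$ are real Hausdorff locally convex spaces, $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ are proper and convex, and $A:X\to Y$ is linear. We assume that
$$\varphi:=f+g\circ A$$
is finite somewhere. Each $p\in X^*$ gives a primal problem and its Fenchel dual,
$$(P_p)\qquad \inf_{x\in X}\{f(x)+g(Ax)-\langle p,x\rangle\},\tag{1.1}$$
$$(D_p)\qquad \sup_{y^*\in Y_A^*}\{-f^*(p-A^*y^*)-g^*(y^*)\}.\tag{1.2}$$
Here $Y_A^*$ consists of those $y^*\in Y^*$ for which $A^*y^*:=y^*\circ A$ is continuous. *Strong duality holds at $p$* if the two values agree and $(D_p)$ has a solution; this is automatic when the primal value is $-\infty$. Strong duality is *stable* if it holds at every $p$.

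Interiority conditions, such as that of Attouch and Brezis [1], are sufficient for stable strong duality but not necessary. Exact conditions have been formulated in the dual space. Extending results for lower semicontinuous (lsc) data [6, 7], Li, Fang, López, and López [11, Theorem 4.6] proved that stable strong duality is equivalent to
$$(CC)_A\qquad \operatorname{epi}\varphi^*=E,\quad\text{where } E:=\operatorname{epi}f^*+(A^*\times\mathrm{id}_{\mathbb R})(\operatorname{epi}g^*).\tag{1.3}$$
They also showed that strong duality for all solvable $(P_p)$, called total duality, is equivalent to the Moreau–Rockafellar formula [11, Theorem 5.2]. The book [4] develops this approach, and Boţ and Csetnek [5] answered in the negative the question in [11] of whether a quasi-relative interior condition implies $(CC)_A$. In finite dimensions, Scott [18] recently removed qualification conditions by restricting the functions to a suitable flat, which changes the dual problem.

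Condition (1.3) requires a multiplier for each $p$, so it is close to a restatement of the property that it characterizes. It is natural to ask whether stable duality can be read from the primal functions themselves. This question has been studied mainly for sets and cones. There the conical hull intersection property is necessary and bounded linear regularity is sufficient for the normal cone formula, but neither is equivalent to it [2]. Pataki's closedness criteria [15] are exact for nice cones, and the exact certificates of Liu and Pataki [12] for general cones use dual vectors. For niceness itself, Roshchina and Tunçel [17] obtained a necessary primal condition and a different, sufficient one based on iterated tangent cones.

We give an exact primal condition for general convex functions. When $\dim X=n<\infty$, with $Y$ arbitrary and no semicontinuity, $(CC)_A$ is equivalent to the sum rule for iterated directional derivatives of the homogenized functions up to order $n+1$ (Theorem 4.1). The rule of order zero is the closure condition $(ClS)_A$ of [11]. Thus the dual closedness requirement that accompanies $(ClS)_A$ in [11, Proposition 3.8] can be replaced by the same kind of primal identity for derivatives. Neither the order nor the restriction on $X$ can be improved. For arbitrary $X$ and possibly discontinuous $A$, we obtain a version stated through value functions (Theorem 4.2).

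Section 5 treats total duality when $A$ is continuous and the subdifferentials of $\varphi$ are finite-dimensional. As a special case, it closes the gap between the two conditions of [17]. Section 6 determines, for $X=\mathbb R^n$, how much duality follows from part of the rule. It gives a sharp dimension bound for semialgebraic $\varphi$ and a characterization of almost everywhere strong duality for lsc $\varphi$. Section 7 concerns converse duality with lsc data and finite-dimensional $Y$.

Several ideas used here are established ones. Iterated directional derivatives are due to Nesterov [14], in the locally Lipschitz setting. The lexicographic description of faces appears in [13], and the use of iterated tangent cones to prove closedness comes from [17].

## 2. Notations and preliminary results

We follow [16, 19]. The letters $W$ and $Z$ denote real Hausdorff locally convex spaces, and all duals carry their weak\* topologies. Auxiliary convex functions may take the value $-\infty$. The function $\operatorname{cl}h$ has the closure of $\operatorname{epi}h$ as its epigraph. We write $\delta_S$ and $\sigma_S$ for the indicator and support functions of $S$, with $\sigma_\emptyset\equiv-\infty$, and $\operatorname{ri}S$ for the relative interior of a finite-dimensional convex set.

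Let $\psi\not\equiv+\infty$ be convex and positively homogeneous, and let $M$ be the set of its continuous linear minorants. Then $\operatorname{cl}\psi$ is proper if and only if $M\neq\emptyset$, and in that case $\operatorname{cl}\psi=\sigma_M$ (cf. [19, Theorem 2.4.14]). We use this fact in two ways.

First, for a proper convex $h$ on $W$ and $w\in\operatorname{dom}h$, put
$$h'(w;u):=\inf_{t>0}\frac{h(w+tu)-h(w)}{t},\qquad d_wh:=\operatorname{cl}h'(w;\cdot).$$
Then
$$d_wh\text{ is proper}\iff\partial h(w)\ne\emptyset,\quad\text{and in that case } d_wh=\sigma_{\partial h(w)}.\tag{2.1}$$

Second, let $h\not\equiv+\infty$ be convex. Its *homogenization* $\hat h$ is the closure of the function on $W\times\mathbb R$ that equals $t\,h(w/t)$ for $t>0$ and $+\infty$ for $t\le0$. We pair $W^*\times\mathbb R$ with $W\times\mathbb R$ by $\langle(p,r),(w,t)\rangle:=\langle p,w\rangle-rt$. Then
$$\hat h\text{ is proper}\iff\operatorname{epi}h^*\neq\emptyset,\quad\text{and in that case }\hat h=\sigma_{\operatorname{epi}h^*}.\tag{2.2}$$
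For a continuous linear operator $B$ we put $\hat B:=B\times\mathrm{id}_{\mathbb R}$. Its adjoint is $B^*\times\mathrm{id}_{\mathbb R}$.

Next we record two pointwise forms of strong duality, both implicit in [11]. A pair $(p,r)$ lies in $E$ exactly when $f^*(p-A^*y^*)+g^*(y^*)\le r$ for some $y^*\in Y_A^*$. The value of $(P_p)$ is $-\varphi^*(p)$. Hence weak duality gives $E\subseteq\operatorname{epi}\varphi^*$, and for $p\in\operatorname{dom}\varphi^*$,
$$\text{strong duality holds at }p\iff(p,\varphi^*(p))\in E.\tag{2.3}$$
If $p\in\partial\varphi(x)$, then $f^*(p-A^*y^*)+g^*(y^*)-\varphi^*(p)$ is the sum of the gaps in Young's inequality for $f$ at $x$ and for $g$ at $Ax$. So for $p\in\partial\varphi(x)$,
$$\text{strong duality holds at }p\iff p\in\partial f(x)+A^*\partial g(Ax).\tag{2.4}$$

A *list* in $W$ is a finite sequence $\mathbf w=(w_1,\dots,w_k)$ with $k\ge0$. We write $B\mathbf w:=(Bw_1,\dots,Bw_k)$.

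**DEFINITION 2.1.** *For $S\subseteq W^*$, let $S[\mathbf w]$ be the possibly empty set of those $s\in S$ at which the vector $(\langle s,w_1\rangle,\dots,\langle s,w_k\rangle)$ is lexicographically largest. For the empty list this set is $S$.*

Clearly $S[\mathbf w,u]=(S[\mathbf w])[u]$. If $S$ is convex, then $S[\mathbf w]$ is a face of $S$. If $S$ is closed, so is $S[\mathbf w]$.

**LEMMA 2.2.** *Let $\mathbf w$ be a list in $W$.*

(i) *If $B:W\to Z$ is continuous and linear, $S_1\subseteq W^*$, and $S_2\subseteq Z^*$, then*
$$(S_1+B^*S_2)[\mathbf w]=S_1[\mathbf w]+B^*(S_2[B\mathbf w]).$$

(ii) *If $C\subseteq S$ and $C$ meets $S[\mathbf w]$, then $C[\mathbf w]=C\cap S[\mathbf w]$.*

(iii) *If $F\subseteq W^*$ is convex and finite-dimensional and $z\in F\setminus\operatorname{ri}F$, then there is $u\in W$ with $z\in F[u]$ and $\dim F[u]<\dim F$.*

*Proof.* The lexicographic order is total and translation invariant. A sum of two independently chosen vectors is therefore largest exactly when both are largest, which gives (i). In (ii), the lexicographic maxima over $C$ and $S$ coincide.

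For (iii), some linear functional on $\operatorname{span}F$ is nonconstant on $F$ and attains its maximum over $F$ at $z$ [16, Theorem 11.6]. Since $W$ separates the points of the finite-dimensional space $\operatorname{span}F$, this functional is induced by some $u\in W$. □

## 3. New regularity conditions

**DEFINITION 3.1.** *Let $h$ be convex on $W$. The empty list is* admissible *for $h$ if $h$ is proper, and then $d_\emptyset h:=h$. A list $(\mathbf w,u)$ is* admissible *if $\mathbf w$ is admissible, $u\in\operatorname{dom}d_{\mathbf w}h$, and*
$$d_{(\mathbf w,u)}h:=d_u(d_{\mathbf w}h)$$
*is proper.*

**DEFINITION 3.2.** *Let $h,h_1$ be convex on $W$, let $h_2$ be convex on $Z$, and let $B:W\to Z$ be continuous and linear. Let $\mathbf w$ be admissible for $h$. We say that $(h;h_1,h_2,B)$* obeys the sum rule along $\mathbf w$ *if $\mathbf w$ is admissible for $h_1$, $B\mathbf w$ is admissible for $h_2$, and*
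$$d_{\mathbf w}h=d_{\mathbf w}h_1+(d_{B\mathbf w}h_2)\circ B.\tag{3.1}$$

These notions use only difference quotients and lower limits in the primal spaces. The next two results give their dual meaning.

**LEMMA 3.3.** *Let $S\subseteq W^*$ be closed and convex. A list $\mathbf w$ is admissible for $\sigma_S$ if and only if $S[\mathbf w]\ne\emptyset$, and then $d_{\mathbf w}\sigma_S=\sigma_{S[\mathbf w]}$.*

*Proof.* We use induction on the length of the list, the empty list being clear. Assume the claim for $\mathbf w$, and put $F:=S[\mathbf w]$. If $F=\emptyset$ or $\sigma_F(u)=+\infty$, then $(\mathbf w,u)$ is not admissible and $F[u]=\emptyset$. Otherwise $\partial\sigma_F(u)=F[u]$, because $F$ is closed and convex, and (2.1) applies. □

**PROPOSITION 3.4.** *Let $B:W\to Z$ be continuous and linear. Let $S,S_1\subseteq W^*$ and $S_2\subseteq Z^*$ be closed convex sets with $C:=S_1+B^*S_2\subseteq S$.*

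(i) *Let $\mathbf w$ be admissible for $\sigma_S$. Then $(\sigma_S;\sigma_{S_1},\sigma_{S_2},B)$ obeys the sum rule along $\mathbf w$ if and only if $C\cap S[\mathbf w]$ is dense in $S[\mathbf w]$. If this holds and $S[\mathbf w]$ is finite-dimensional, then $\operatorname{ri}S[\mathbf w]\subseteq C$.*

(ii) *Suppose that $S$ is nonempty and finite-dimensional, and that $S+L=S$ for a linear subspace $L$. Then $C=S$ if and only if the sum rule holds along every admissible list of length at most $\dim S-\dim L$.*

*Proof.* (i) By Lemmas 2.2(i) and 3.3, the two admissibility requirements of Definition 3.2 together say that $C[\mathbf w]\neq\emptyset$. When they hold, the two sides of (3.1) are $\sigma_{S[\mathbf w]}$ and $\sigma_{C[\mathbf w]}$. By the separation theorem, the sum rule is therefore equivalent to
$$\operatorname{cl}(C[\mathbf w])=S[\mathbf w].\tag{3.2}$$
If (3.2) holds, then $C[\mathbf w]\subseteq C\cap S[\mathbf w]$, so the latter set is dense in $S[\mathbf w]$. Conversely, if $C\cap S[\mathbf w]$ is dense, it is nonempty, and Lemma 2.2(ii) gives (3.2). The last assertion holds because a finite-dimensional convex set contains the relative interior of its closure [16, Theorem 6.3].

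(ii) Necessity follows from (i). For sufficiency, let $z\in S$. Starting from $S$, apply Lemma 2.2(iii) as long as $z$ is not in the relative interior of the current face. Each step lowers the dimension.

A linear functional that attains a maximum on an $L$-invariant set vanishes on $L$. Hence every face obtained is $L$-invariant and has dimension at least $\dim L$. After at most $\dim S-\dim L$ steps we reach a list $\mathbf w$ with $z\in\operatorname{ri}S[\mathbf w]$, and (i) gives $z\in C$. □

**DEFINITION 3.5.** *Let $A$ be continuous and $k\ge0$. The triple $(f,g,A)$ satisfies the* derivative sum condition $(DS)_A^k$ *if $(\hat\varphi;\hat f,\hat g,\hat A)$ obeys the sum rule*
$$d_{\mathbf w}\hat\varphi=d_{\mathbf w}\hat f+(d_{\hat A\mathbf w}\,\hat g)\circ\hat A$$
*along every list $\mathbf w$ in $X\times\mathbb R$ of length at most $k$ that is admissible for $\hat\varphi$.*

By (2.2), the functions $\hat h$ and $\sigma_{\operatorname{epi}h^*}$ are either equal or both improper, so they have the same admissible lists and derivatives. Proposition 3.4 thus applies with
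$$S=\operatorname{epi}\varphi^*,\quad S_1=\operatorname{epi}f^*,\quad S_2=\operatorname{epi}g^*,\quad B=\hat A,\quad C=E.\tag{3.3}$$

**COROLLARY 3.6.** *Let $A$ be continuous and $S=\operatorname{epi}\varphi^*$. Then $(DS)_A^k$ holds if and only if $E\cap S[\mathbf w]$ is dense in $S[\mathbf w]$ for every list of length at most $k$. In particular, $(CC)_A$ implies $(DS)_A^k$ for all $k$.*

*Remark 3.1.* Condition $(DS)_A^0$ says that $\operatorname{epi}\varphi^*=\operatorname{cl}E$. When $\operatorname{cl}f$ and $\operatorname{cl}g$ are proper, this is equivalent to $\operatorname{cl}\varphi=\operatorname{cl}f+(\operatorname{cl}g)\circ A$, which is the condition $(ClS)_A$; see [11, (3.11)].

## 4. Stable Fenchel duality

We can now prove the main characterization. The operator $A$ is automatically continuous when $\dim X<\infty$.

**THEOREM 4.1.** *Let $\dim X=n<\infty$, and let $m\le n$ be the dimension of $\operatorname{dom}\varphi$. The following statements are equivalent:*

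(i) *Strong duality holds at every $p\in X^*$.*

(ii) *$(CC)_A$ holds.*

(iii) *$(DS)_A^k$ holds for every $k$.*

(iv) *$(DS)_A^{m+1}$ holds.*

*Proof.* The equivalence (i) ⇔ (ii) is [11, Theorem 4.6], and it also follows from (2.3). Corollary 3.6 gives (ii) ⇒ (iii), and (iii) ⇒ (iv) is trivial.

(iv) ⇒ (ii) We use the sets in (3.3) and may assume that $S\ne\emptyset$. The subspace
$$L:=\{(p,r):\ \langle p,x\rangle=r\text{ for all }x\in\operatorname{dom}\varphi\}$$
is the annihilator of $\operatorname{dom}\varphi\times\{1\}$, so $\dim L=n-m$. For $(p,r)\in L$ we have $\varphi^*(\cdot+p)=\varphi^*+r$, so $S+L=S$. Since $\dim S-\dim L\le m+1$, Proposition 3.4(ii) yields $E=S$. □

*Remark 4.1.* Every point of a finite-dimensional convex set lies in the relative interior of a face. So if all faces of $\operatorname{epi}\varphi^*$ are exposed, then $(DS)_A^1$ can replace (iv). This applies whenever $\varphi$ is polyhedral, even if $f$ and $g$ are not.

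In general the order in Theorem 4.1 cannot be lowered, even for lsc semialgebraic data in finite dimensions.

*Example 4.1.* Let $1\le k\le n$. We construct a triple on $X=\mathbb R^k\times\mathbb R^{n-k}$ that satisfies $(DS)_A^k$ and for which strong duality fails exactly on $\{0\}\times\mathbb R^{n-k}$.

Define closed convex sets $K_j\subseteq\mathbb R^j$ and functions $\kappa_j:K_j\to[0,\infty)$ by $K_1:=[0,\infty)$, $\kappa_1(z):=z$, and
$$K_{j+1}:=\{(z,r):\ r\ge\operatorname{dist}(z,K_j)^2\},$$
$$\kappa_{j+1}(z,r):=r+\max\{\kappa_j(z'):\ z'\in K_j,\ \|z-z'\|^2\le r\}.$$
The maximum is over a nonempty compact set, and the constraints are jointly convex. By induction, $\kappa_j$ is concave, upper semicontinuous, semialgebraic, and zero only at the origin. Moreover, $\kappa_{j+1}$ increases with $r$. Hence
$$\{(z,\lambda,r):\ (z,r)\in K_{k+1},\ \lambda>0,\ \kappa_{k+1}(z,r)\ge1/\lambda\}$$
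is the epigraph of a proper lsc convex function $G(z,\lambda)$ on $\mathbb R^{k+1}$. Its projection along $\lambda$ is $K_{k+1}\setminus\{0\}$.

Put $Y:=\mathbb R^{k+1}$, $g:=G^*$, $f(x',x''):=\frac12\|x''\|^2$, and $A(x',x''):=(x',0)$. Then $g(\cdot,0)$ is the conjugate of $\operatorname{dist}(\cdot,K_k)^2$. Therefore
$$\varphi^*(p',p'')=\operatorname{dist}(p',K_k)^2+\tfrac12\|p''\|^2,$$
and $E$ is obtained from $S=\operatorname{epi}\varphi^*$ by deleting the points $(0,p'',\frac12\|p''\|^2)$. By (2.3), strong duality fails exactly when $p'=0$.

Let $z$ be a deleted point, and regard each $K_j$ with $j\le k$ as a subset of $\mathbb R^{n+1}$ by appending zeros. Since $\varphi^*$ is differentiable, the only proper exposed face of $S$ containing $z$ is $z+K_k$. For the same reason, the only proper exposed face of $K_{j+1}$ containing $0$ is $K_j\times\{0\}$. So if $z\in S[\mathbf w]$, each entry of $\mathbf w$ moves at most one place along the chain
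$$S\supset z+K_k\supset\dots\supset z+K_1\supset\{z\}.$$
A list of length at most $k$ cannot reach $\{z\}$. The set $E$ is dense in $S$, and it misses only the point $z$ of each $z+K_j$. Faces without deleted points lie in $E$. Corollary 3.6 now gives $(DS)_A^k$.

The assumption on $X$ cannot be relaxed either.

*Example 4.2.* Let $X$ be any infinite-dimensional Hausdorff locally convex space. Order a Hamel basis of $X^*$ totally, with no last element. Let $P$ consist of $0$ and all vectors whose last nonzero coordinate is positive. Then $P$ is a convex cone different from $X^*$. It is dense, because $p+te\in P$ whenever $t>0$ and the basis vector $e$ comes after the support of $p$.

Give $Y:=\mathbb R^P$ the product topology. Put $Ax:=(\langle p,x\rangle)_{p\in P}$ and $f:=0$, and let $g$ be the indicator of the nonpositive orthant. Then
$$\varphi=\delta_{\{0\}},\qquad S=X^*\times\mathbb R_+,\qquad E=P\times\mathbb R_+.$$
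The only nonempty sets $S[\mathbf w]$ are $S$ and $X^*\times\{0\}$, and $E$ meets each in a dense subset. Thus $(DS)_A^k$ holds for all $k$, while $(CC)_A$ fails.

In the full setting of [11], the criterion remains valid if it is applied to value functions. Given $p_1,\dots,p_n\in X^*$, define a convex function on $\mathbb R^n\times X\times Y$ by
$$V(\xi,u,y):=\inf\{f(x+u)+g(Ax+y):\ \langle p_i,x\rangle=\xi_i,\ i=1,\dots,n\}.$$
Put $J\xi:=(\xi,0,0)$ and $v:=V\circ J$. Neither $V$ nor $v$ is identically $+\infty$.

**THEOREM 4.2.** *Let $X$ and $Y$ be arbitrary, and let $A$ be linear, not necessarily continuous. Strong duality holds at every $p\in\operatorname{span}\{p_1,\dots,p_n\}$ if and only if $(\hat v;0,\hat V,\hat J)$ obeys the sum rule along every list of length at most $n+1$ that is admissible for $\hat v$. Consequently, $(CC)_A$ holds if and only if this is true for every finite family in $X^*$.*

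*Proof.* For $\eta\in\mathbb R^n$ write $p_\eta:=\sum_i\eta_ip_i$. Then $v^*(\eta)=\varphi^*(p_\eta)$. Taking $x$, $x+u$, and $Ax+y$ as independent variables, we find that
$$V^*(\eta,u^*,y^*)=\begin{cases}f^*(u^*)+g^*(y^*)&\text{if }y^*\in Y_A^*\text{ and }u^*+A^*y^*=p_\eta,\\+\infty&\text{otherwise.}\end{cases}$$
Therefore
$$\operatorname{epi}v^*=\{(\eta,r):(p_\eta,r)\in\operatorname{epi}\varphi^*\},\qquad \hat J^*(\operatorname{epi}V^*)=\{(\eta,r):(p_\eta,r)\in E\}.$$
By (2.3), strong duality holds at every $p_\eta$ exactly when these two subsets of $\mathbb R^{n+1}$ coincide. If the first is empty, both conditions of the theorem hold trivially. Otherwise apply (2.2) and Proposition 3.4(ii) with $S=\operatorname{epi}v^*$, $S_1=L=\{0\}$, $S_2=\operatorname{epi}V^*$, and $B=\hat J$. □

## 5. Stable total Fenchel duality

Total duality needs no homogenization, and finite dimensionality is required only of the subdifferential. In this section $A$ is continuous, while $X$ and $Y$ are arbitrary unless stated otherwise.

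**THEOREM 5.1.** *Suppose that $\partial\varphi(x)$ is nonempty and has finite dimension $m$. The following statements are equivalent:*

(i) *Strong duality holds at every $p$ for which $x$ solves $(P_p)$.*

(ii) *$\partial\varphi(x)=\partial f(x)+A^*\partial g(Ax)$.*

(iii) *$(\varphi;f,g,A)$ obeys the sum rule along every list $(x,u_1,\dots,u_k)$, $0\le k\le m$, that is admissible for $\varphi$.*

*Proof.* The equivalence (i) ⇔ (ii) is [11, Theorem 5.1]; see (2.4). By (2.1), a list $(x,\mathbf u)$ is admissible for a proper convex function $h$ finite at $x$ exactly when $\mathbf u$ is admissible for $\sigma_{\partial h(x)}$, and the derivatives then agree. So (ii) ⇔ (iii) is Proposition 3.4(ii) with
$$S=\partial\varphi(x),\quad S_1=\partial f(x),\quad S_2=\partial g(Ax),\quad B=A,\quad L=\{0\}.\qquad\square$$

**COROLLARY 5.2.** *Suppose that all subdifferentials of $\varphi$ are finite-dimensional. Strong duality holds for every solvable $(P_p)$ if and only if $(\varphi;f,g,A)$ obeys the sum rule along every nonempty admissible list. If, in addition, $(P_p)$ is solvable whenever its value is finite, these conditions are equivalent to $(CC)_A$.*

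For a convex set $C$ and $u\in C$, we have $d_u\delta_C=\delta_{T_uC}$, where $T_uC:=\operatorname{cl}\operatorname{cone}(C-u)$ is the tangent cone. Iteration gives the lexicographic tangent cones $T_{\mathbf u}C$ of [17]. We call $\mathbf u$ *admissible for $C$* if each entry lies in the set produced by the preceding ones, starting from $C$. A closed convex cone $K\subseteq\mathbb R^n$ with polar $K^\circ$ is *nice* if $K^\circ+F^\perp$ is closed for every nonempty face $F$.

**COROLLARY 5.3.** *Let $X=\mathbb R^n$.*

(i) *Let $C\subseteq X$ and $D\subseteq Y$ be closed convex cones. Then $C^\circ+A^*D^\circ$ is closed if and only if*
$$T_{\mathbf u}(C\cap A^{-1}D)=T_{\mathbf u}C\cap A^{-1}(T_{A\mathbf u}D)\tag{5.1}$$
*for every list $\mathbf u$ of length at most $n$ that is admissible for $C\cap A^{-1}D$.*

(ii) *A closed convex cone $K\subseteq X$ is nice if and only if*
$$T_{\mathbf u}F=T_{\mathbf u}K\cap\operatorname{span}F\tag{5.2}$$
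*for every nonempty face $F$ and every list $\mathbf u$ of length at most $n$ that is admissible for $F$.*

*Proof.* (i) By induction on the length of $\mathbf u$, the cones on the right of (5.1) are defined and the inclusion $\subseteq$ holds. So (5.1) is exactly the sum rule for $f=\delta_C$ and $g=\delta_D$ along $(0,\mathbf u)$. By the bipolar theorem, $\partial\varphi(0)=\operatorname{cl}(C^\circ+A^*D^\circ)$. Now apply Theorem 5.1 at $x=0$, noting from Proposition 3.4(i) that its statement (ii) implies the sum rule along lists of any length.

(ii) Take $C=K$, $D=\operatorname{span}F$, and $A=\mathrm{id}$, and use $K\cap\operatorname{span}F=F$. □

*Remark 5.1.* For lists of length one, (5.1) is the conical hull intersection property, and (5.2) is tangential exposure, the necessary condition of [17]. The sufficient condition of [17] asks for tangential exposure of all faces of all lexicographic tangent cones. Condition (5.2) follows only the cones derived from faces of $K$ itself, and this makes it necessary as well as sufficient.

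## 6. Almost everywhere stable Fenchel duality

In this section $X=\mathbb R^n$ and $Y$ is arbitrary. We estimate the set
$$N:=\{p\in\mathbb R^n:\ \text{strong duality fails at }p\}$$
when only part of the sum rule is known. For a semialgebraic objective, each order of the rule removes one dimension. A set of negative dimension is understood to be empty.

**THEOREM 6.1.** *Suppose that $\varphi$ is semialgebraic and that $(DS)_A^k$ holds. Then $N$ is contained in a semialgebraic set of dimension at most $n-k$. This bound is optimal for $1\le k\le n$.*

*Proof.* Let $S:=\operatorname{epi}\varphi^*$. For $j\ge0$, let $R_j$ be the union of the sets $\operatorname{ri}S[\mathbf w]$ over all lists of length at most $j$, and put $R_{-1}:=\emptyset$. A point $z$ of a convex set $F$ lies in $\operatorname{ri}F$ exactly when, for each $z'\in F$, there is $\varepsilon>0$ with $z+\varepsilon(z-z')\in F$. So $S$ and all $R_j$ are semialgebraic, by the Tarski–Seidenberg theorem.

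Put $M_j:=R_j\setminus R_{j-1}$. We claim that
$$S\setminus R_j\subseteq(\operatorname{cl}M_j)\setminus M_j\qquad(j\ge0).\tag{6.1}$$
Let $z\in S\setminus R_j$. Among the faces $S[\mathbf w]$ that contain $z$ and come from lists of length at most $j$, choose one, $F$, of least dimension. Then $z\notin\operatorname{ri}F$.

Suppose that $\operatorname{ri}F$ meets $R_{j-1}$. Faces whose relative interiors meet are equal [16, Corollary 18.1.2], so $F$ comes from a list of length at most $j-1$. Lemma 2.2(iii) then contradicts the choice of $F$. Thus $\operatorname{ri}F\subseteq M_j$. Since $z\in\operatorname{cl}\operatorname{ri}F$ and $z\notin M_j$, the claim follows.

Every nonempty semialgebraic set $M$ satisfies $\dim((\operatorname{cl}M)\setminus M)<\dim M$ [3, Proposition 2.8.13]. Since $M_j\subseteq S\setminus R_{j-1}$, (6.1) gives
$$\dim(S\setminus R_j)<\dim(S\setminus R_{j-1})$$
whenever $S\setminus R_j\neq\emptyset$. From $\dim S\le n+1$ we obtain $\dim(S\setminus R_k)\le n-k$.

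Proposition 3.4(i) gives $R_k\subseteq E$. By (2.3), $N$ therefore lies in the projection of $S\setminus R_k$. Optimality follows from Example 4.1. □

For general lsc objectives we have an exact statement at first order. We write $|M|$ for Lebesgue measure. The next lemma can also be deduced from the disintegration theorem of Caravenna and Daneri [8]; we give a direct proof.

**LEMMA 6.2.** *Let $h$ be proper, lsc, and convex on $\mathbb R^n$, and let $M\subseteq\mathbb R^n$ be null. The union of those sets $\partial h(x)$ in which $\partial h(x)\setminus M$ is not dense is null.*

*Proof.* Adding the indicator of a large closed ball does not change the subdifferentials at interior points of the ball. After a countable exhaustion, we may therefore assume that $\operatorname{dom}h$ is bounded. Then $H:=h^*$ is Lipschitz, say with constant $c$, and is differentiable on a Borel set $\Omega$ of full measure.

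For $p\in\Omega$, the only subdifferential of $h$ containing $p$ is
$$F(p):=\partial h(\nabla H(p))=\operatorname*{argmin}_z\{H(z)-\langle\nabla H(p),z\rangle\}.$$
Fix $a\in\mathbb R^n$ and $t\in(0,1)$. Let $\pi(p)$ be the point of $F(p)$ nearest to $a$, and put
$$\Theta(p):=(1-t)p+t\pi(p)\in F(p).$$
We show that
$$|\Theta^{-1}(O)|\le(1-t)^{-n}|O|\quad\text{for every open set }O.\tag{6.2}$$

Let $H_j$ be smooth convex $c$-Lipschitz mollifications converging uniformly to $H$. For $\varepsilon>0$ and $p\in\mathbb R^n$, let $\pi_{j,\varepsilon}(p)$ be the unique minimizer of
$$z\mapsto H_j(z)-\langle\nabla H_j(p),z\rangle+\tfrac\varepsilon2\|z-a\|^2.\tag{6.3}$$
It solves $\nabla H_j(z)+\varepsilon(z-a)=\nabla H_j(p)$. Hence $\|\pi_{j,\varepsilon}(p)-a\|\le2c/\varepsilon$. By the implicit function theorem, $\pi_{j,\varepsilon}$ is smooth, with derivative
$$\big(\nabla^2H_j(\pi_{j,\varepsilon}(p))+\varepsilon I\big)^{-1}\nabla^2H_j(p).$$
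This is the product of a positive definite and a positive semidefinite matrix, so its eigenvalues are real and nonnegative.

It follows that $\Theta_{j,\varepsilon}:=(1-t)\,\mathrm{id}+t\pi_{j,\varepsilon}$ has Jacobian determinant at least $(1-t)^n$. Preimages of compact sets under this map are compact, since $\pi_{j,\varepsilon}$ is bounded. It is therefore a covering map of $\mathbb R^n$, and so a diffeomorphism. A change of variables proves (6.2) for $\Theta_{j,\varepsilon}$.

Now let $p\in\Omega$. As $j\to\infty$, we have $\nabla H_j(p)\to\nabla H(p)$ [16, Theorem 24.5]. So the bounded sequence $\pi_{j,\varepsilon}(p)$ converges to the unique minimizer $\pi_\varepsilon(p)$ of (6.3) with $H$ in place of $H_j$. Comparing the values at $\pi_\varepsilon(p)$ and $\pi(p)$ shows that $\|\pi_\varepsilon(p)-a\|\le\|\pi(p)-a\|$, and that all cluster points of $\pi_\varepsilon(p)$ as $\varepsilon\downarrow0$ lie in $F(p)$. Thus $\pi_\varepsilon(p)\to\pi(p)$. Since $O$ is open, Fatou's lemma carries the estimate through both limits, and (6.2) follows.

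By (6.2), $\Theta^{-1}(M)$ is null. Hence, for almost every $p\in\Omega$, the points $\Theta(p)$ obtained from all rational $a$ and $t$ avoid $M$. These points are dense in $F(p)$. □

Let $\Gamma$ be the set of points $x\in\operatorname{dom}\varphi$ at which $d_x\varphi$ is proper but the first-order rule
$$d_x\varphi=d_xf+(d_{Ax}g)\circ A$$
fails in the sense of Definition 3.2. The set $\Gamma$ has *Monge–Ampère measure zero* if $\partial\varphi(\Gamma):=\bigcup_{x\in\Gamma}\partial\varphi(x)$ is null.

**THEOREM 6.3.** *Suppose that $\varphi$ is lsc. Strong duality holds at almost every $p\in\mathbb R^n$ if and only if $\Gamma$ has Monge–Ampère measure zero.*

*Proof.* For $x\in\operatorname{dom}\varphi$, (2.4) gives
$$\partial\varphi(x)\setminus N=\partial f(x)+A^*\partial g(Ax).$$
By (2.1) and Proposition 3.4(i), $x\in\Gamma$ exactly when this set is not dense in $\partial\varphi(x)$. For $x\notin\Gamma$, it contains $\operatorname{ri}\partial\varphi(x)$.

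(⇒) Apply Lemma 6.2 with $h=\varphi$ and $M=N$.

(⇐) We use the theorem of Drusvyatskiy and Lewis [9], which goes back to Larman [10]: for almost every $p$, each minimizer $x$ of the proper convex function $\varphi-\langle p,\cdot\rangle$ satisfies $p\in\operatorname{ri}\partial\varphi(x)$.

The set $N$ lies in the convex set $\operatorname{dom}\varphi^*$, whose boundary is null. If $p$ is interior to $\operatorname{dom}\varphi^*$, a minimizer exists, because $\partial\varphi^*(p)\ne\emptyset$ and $\varphi$ is lsc. So almost every $p\in N$ belongs to $\operatorname{ri}\partial\varphi(x)$ for some $x$, and this $x$ must lie in $\Gamma$. Hence $N\setminus\partial\varphi(\Gamma)$ is null, and so is $N$. □

## 7. Converse Fenchel duality

For lsc data, converse duality is strong duality for the conjugate triple, as observed in [6]. The finite-dimensionality assumption then passes from $X$ to $Y$.

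**THEOREM 7.1.** *Let $X$ be arbitrary and $\dim Y=n<\infty$. Suppose that $f$ and $g$ are lsc, $A$ is continuous, and $0\in\operatorname{dom}f^*+A^*(\operatorname{dom}g^*)$. Then*
$$\min_{x\in X}\{f(x)+g(y+Ax)\}=\sup_{y^*\in Y^*}\{\langle y^*,y\rangle-f^*(-A^*y^*)-g^*(y^*)\}\tag{7.1}$$
*holds for every $y\in Y$, with the minimum attained, if and only if the triple $(g^*,f^*,-A^*)$ satisfies $(DS)_{-A^*}^{n+1}$.*

*Proof.* The operator $-A^*$ maps the $n$-dimensional space $Y^*$ into $X^*$, whose dual under the weak\* topology is $X$. By hypothesis, $g^*+f^*\circ(-A^*)$ is proper, $f^{**}=f$, and $g^{**}=g$.

For the perturbation $y\in Y=Y^{**}$, the primal value of this triple is the negative of the right side of (7.1). Its dual problem is
$$\sup_{x\in X}\{-g(y+Ax)-f(x)\}.$$
Thus (7.1), with attainment, is strong duality at $y$ for $(g^*,f^*,-A^*)$, and Theorem 4.1 applies. □
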